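# The Price of Universal Quantization for Separate Encodings of Many Correlated Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Reani and Merhav showed that dithered quantization followed by Slepian–Wolf coding loses at most 0.754 bits per sample *per user*. We ask what can be guaranteed uniformly in the number of users. The sources are memoryless with compact alphabets, and both rate and distortion are summed over the users. The quantizers are designed without knowledge of the source, while the Slepian–Wolf rates and the final estimator may depend on it.

Suppose that a distributed code designed for the source achieves rate $R$ and distortion $D$, and let $\alpha,\beta\ge1$. Under the mean-square error, we prove that rate $\alpha R$ and distortion $\beta D$ can be guaranteed if and only if $(\alpha-1)(\beta-1)\ge 1/2$. The lower bound covers quantizers of every dimension.

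For a general continuous distortion measure, we identify a single-letter constant $\kappa$ such that the least $\beta$ is $\kappa/(2(\alpha-1))+O(1)$ as $\alpha\downarrow1$. For a metric, $\kappa/2$ is exactly the least factor within which the metric can be approximated by squared Euclidean distances. For $|x-\hat x|^p$ on an interval, a uniform guarantee exists if and only if $p\le2$.

**Index Terms:** Multi-terminal source coding, universal quantization, redundancy, less noisy channels, metric embeddings.

## 1 Introduction

Consider $m$ users who observe correlated sources and describe them separately to one decoder. The lossless problem was solved by Slepian and Wolf [1]. The lossy problem is open in general, even for two users. Solved cases include Gaussian pairs [2], logarithmic loss [3] and, recently, full-support finite-alphabet pairs at low distortions [4].

Near-optimal coding is possible without such a solution. Ziv [5] proved that a dithered uniform quantizer followed by an entropy coder is within 0.754 bits per sample of any vector quantizer under the mean-square error (MSE). Related bounds were given in [6]–[8]. Reani and Merhav [9] replaced the entropy coder by a Slepian–Wolf code and obtained the same constant for each of two users. They noted that lattices reduce it to about half a bit, and they refined it by adding an estimation stage. For $m$ users, their argument bounds the sum-rate redundancy by a constant times $m$. This says little when many users observe strongly dependent data and the optimal sum rate is much smaller than $m$.

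In this paper, we determine how far the dependence on $m$ can be removed. We keep the architecture of [9], namely source-independent quantization, Slepian–Wolf coding and estimation, but we allow arbitrary quantizers. Under MSE, an excess rate $\Delta R$ and an excess distortion $\Delta D$ over an achievable pair $(R,D)$ can be guaranteed for all $m$ exactly when
$$\Delta R\cdot\Delta D\ \ge\ \tfrac12 RD .$$
Scalar quantizers give no guarantee of this kind. For other distortion measures, we find the optimal distortion factor up to an additive term that does not depend on the rate factor. The lower bounds let $m$ grow, so they do not decide the best constant for two users.

The closest earlier work on unknown correlation is that of Watanabe and Kuzuoka [10], who bound the Wyner–Ziv rate over a class of side-information channels. A different price of universality, for a quadratic metric that is unknown at the decoder, is studied in [11]. Neither work addresses uniformity in the number of users.

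Several of our tools are borrowed. Averaging over a random amount of observation is the idea behind the pinning lemma and its Gaussian version [12]–[14]. The less noisy order is due to Körner and Marton [15], and its relation to second moments is developed in [16]. Random lists of the kind used in our converse appear in contrastive bounds on mutual information [17]. Our embedding theorem is similar in spirit to the equivalence of sketching and embedding for norms [18], but here the constant is exact.

Section 2 formulates the problem and states the main results. Section 3 gives the coding scheme, Section 4 proves the lower bound, and Section 5 evaluates the constant $\kappa$.

## 2 Problem Formulation and Main Results

Boldface letters denote blocks of $n$ consecutive samples. Rates are in nats. The mutual information across a channel $W$ with input law $\pi$ is $I(\pi,W)$.

Let $\mathcal X$ and $\hat{\mathcal X}$ be compact metric spaces. Let $d:\mathcal X\times\hat{\mathcal X}\to[0,d_{\max}]$ be continuous, with $\min_{\hat x}d(x,\hat x)=0$ for every $x$. Define the Bayes risks
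$$\rho(\pi)=\min_{\hat x}\int d(x,\hat x)\,\pi(dx),\qquad \rho(X|Y)=\mathbb E\,\rho(P_{X|Y}).$$
The function $\rho$ is concave, vanishes at point masses, and is $d_{\max}$-Lipschitz in total variation. To exclude a trivial case, we assume that $\rho(\pi)>0$ for some finitely supported $\pi$. By MSE we mean $\mathcal X=\hat{\mathcal X}=[-1,1]$ and $d(x,\hat x)=(x-\hat x)^2$.

A source is a law $P$ on $\mathcal X^m$, sampled independently over time. A *scheme* consists of a block length $n$, a dither $Z$ that is independent of the source and known to all parties, and finite-valued quantizers $T_i=f_i(\mathbf X_i,Z)$. With $T=(T_1,\ldots,T_m)$, its rate and distortion are
$$\mathsf R(P)=\frac1nH(T|Z),\qquad \mathsf D(P)=\frac1n\sum_{t=1}^n\sum_{i=1}^m\rho(X_{i,t}|T,Z).$$
Thus $\mathsf R(P)$ is the Slepian–Wolf sum rate of the quantizer outputs, over many blocks with independent dithers. As in [9], the binning rates may depend on the source. Every ordinary distributed code is a scheme, and its sum rate is at least $\mathsf R(P)$.

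Let $\mathcal P_m(R,D)$ be the class of sources for which $(R,D)$ is achievable. That is, for each $\delta>0$, some scheme designed for $P$ has $\mathsf R(P)\le R+\delta$ and $\mathsf D(P)\le D+\delta$.

We call $(\alpha,\beta)$ *attainable* if, for every $m$ and all $R,D,\delta>0$, there is a single scheme such that
$$\mathsf R(P)\le\alpha R+\delta,\qquad \mathsf D(P)\le\beta D+\delta\qquad\text{for all }P\in\mathcal P_m(R,D).\tag{1}$$
Let $\beta^*(\alpha)$ be the infimum of the $\beta$ for which $(\alpha,\beta)$ is attainable.

**Theorem 1.** *Under MSE, a pair $\alpha,\beta\ge1$ is attainable if and only if $(\alpha-1)(\beta-1)\ge1/2$.*

For example, one scheme comes within a factor $1+1/\sqrt2\approx1.707$ in both rate and distortion, whatever the number of users. No smaller common factor is possible.

For general $d$, call a triple $(X,A,B)$ *admissible* if $X$ takes finitely many values in $\mathcal X$ and
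$$I(X;U|A)\le I(X;U|B)\qquad\text{whenever }U-X-(A,B)\text{ is a Markov chain}.\tag{2}$$
Equivalently, $I(U;A)\ge I(U;B)$, so $A$ is less noisy than $B$ at the given law of $X$. By approximation, it suffices to check finite-valued $U$. Define
$$\kappa=\sup\left\{\frac{\rho(X|A)}{\rho(X|B)}:\ (X,A,B)\text{ admissible},\ \rho(X|B)>0\right\}.$$
This measures how much worse for estimation a side information can be when it is always at least as good for binning. Taking $A=B$ gives $\kappa\ge1$. We may restrict the supremum to finite-valued $B$, since quantizing the posterior $P_{X|B}$ preserves (2) and changes $\rho(X|B)$ arbitrarily little.

**Theorem 2.** *Let $\alpha,\beta\ge1$.*

*(a) If $\kappa<\infty$, $\alpha>1$ and $\beta\ge\kappa+\frac{\kappa}{2(\alpha-1)}$, then $(\alpha,\beta)$ is attainable.*

*(b) If $(\alpha,\beta)$ is attainable, then $(\alpha-1)(\beta-1)\ge\kappa/2$.*

*Hence some finite pair is attainable if and only if $\kappa<\infty$. In that case, for all $\alpha>1$,*
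$$1\ \le\ \beta^*(\alpha)-\frac{\kappa}{2(\alpha-1)}\ \le\ \kappa .$$

When $\kappa>1$, we do not determine where in this interval the difference lies. Theorem 2 is proved in Sections 3 and 4.

*Proof of Theorem 1.* Let $(X,A,B)$ be admissible and let $f$ be a real function. The binary channel $W(\pm1|x)=(1\pm uf(x))/2$ satisfies $I(\pi,W)=\frac{u^2}2\operatorname{Var}_\pi f+O(u^4)$, uniformly in $\pi$ on the support of $X$. Letting $u\to0$ in (2) gives
$$\mathbb E\operatorname{Var}(f(X)|A)\le\mathbb E\operatorname{Var}(f(X)|B).\tag{3}$$
Under MSE, $\rho$ is the variance. So $\kappa=1$, and Theorem 2 applies. ∎

Summing over coordinates extends (3) to Euclidean-valued $f$.

The next result shows that the scalar quantizers of [9] cannot give a guarantee that is uniform in $m$, however their cells and dithers are chosen.

**Theorem 3.** *Under MSE, fix $\beta,D>0$ and put $k=\lceil2\beta D\rceil$. Let $m\ge k$. If a scheme with $n=1$ has $\mathsf D(P)\le\beta D$ throughout $\mathcal P_m(\ln2,D)$, then some source in this class has*
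$$\mathsf R(P)\ge\frac{m\ln2}{2k\lceil\sqrt{m/D}\,\rceil}=\Omega(\sqrt m).$$

*Proof.* Let $p_i=\Pr\{f_i(-1,Z)\ne f_i(1,Z)\}$. Suppose that any $k$ users observe one common fair sign and the others observe $0$. This source is in the class. When none of the $k$ quantizers separates the two signs, the distortion is $k\ge2\beta D$. Hence any $k$ of the $p_i$ sum to at least $1/2$, and $\sum_ip_i\ge m/(2k)$.

Divide $[-1,1]$ into $L=\lceil\sqrt{m/D}\,\rceil$ equal intervals. For each $i$, the endpoints of some interval are separated by $f_i$ with probability at least $p_i/L$. Let the users independently observe equiprobable endpoints of these intervals. The total variance is $m/L^2\le D$, so this source is also in the class. Its rate is at least $\ln2\sum_ip_i/L$. ∎

## 3 Achieving the Trade-off by Randomizing the Resolution

The test channel is supplied by a dual description of $\kappa$, proved in Appendix B.

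**Lemma 1.** *Suppose that $\kappa<\infty$. For every finite $F\subset\mathcal X$ and $\epsilon>0$, there are $c>0$ and a finite-output channel $W$ on $F$ such that $\Phi(\pi)=cI(\pi,W)$ satisfies*
$$\rho(\pi)/\kappa-\epsilon\le\Phi(\pi)\le\rho(\pi)+\epsilon\qquad\text{for every law }\pi\text{ on }F.\tag{4}$$

*Proof of Theorem 2(a).* Fix $m$ and $\sigma>0$. We construct a scheme such that, for every source and every pair $(R,D)$ achievable for it,
$$\mathsf R(P)\le R+\frac{\sigma D}2+\delta,\qquad \mathsf D(P)\le\kappa\Big(D+\frac R\sigma\Big)+\delta.\tag{5}$$
The choice $\sigma=2(\alpha-1)R/D$ then proves the claim. Below, the constants in $O(\epsilon)$ depend only on $m$, $\sigma$ and $\kappa$.

Each user first rounds its samples to a finite set $F$, chosen so that rounding changes $d(\cdot,\hat x)$ by at most $\epsilon$ for every $\hat x$. This changes total distortions by at most $m\epsilon$. From now on, $X^m=(X_1,\ldots,X_m)$ denotes one rounded sample.

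Take a scheme designed for the source that comes within $\epsilon$ of $(R,D)$. Let $V$ consist of its outputs, its dither and a uniform time index, and take $X^m$ at that time. Since the source is memoryless,
$$I(X^m;V)\le R+\epsilon,\qquad\sum_i\rho(X_i|V)\le D+O(\epsilon).\tag{6}$$
The variable $V$ is used only in the analysis.

Take $c$ and $W$ from Lemma 1. Give each user an independent Poisson clock of rate $c$. At each ring, the user passes $X_i$ through a fresh copy of $W$. Let $U_s$ be the record of all rings and outputs up to time $s$, and put $\mathcal I(s)=I(X^m;U_s)$.

The outputs are conditionally independent given $X^m$, and each user has $cs$ rings on average. By (4) and (6),
$$\mathcal I(s)\le I(X^m;V)+I(X^m;U_s|V)\le R+\epsilon+s\sum_i\mathbb E\,\Phi(P_{X_i|V})\le R+sD+O(\epsilon)\tag{7}$$
for $0\le s\le\sigma$.

Next we differentiate $\mathcal I$. The total number $N(s)$ of rings is Poisson with mean $mcs$, and each ring belongs to a uniformly chosen user. Let $I_\ell$ be the information about $X^m$ in the first $\ell$ observations. This is a bounded sequence, and $\mathcal I(s)=\mathbb E I_{N(s)}$. Therefore,
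$$\mathcal I'(s)=mc\,\mathbb E\big[I_{N(s)+1}-I_{N(s)}\big]=\sum_i\mathbb E\,\Phi(P_{X_i|U_s})\ge\frac1\kappa\sum_i\rho(X_i|U_s)-m\epsilon,\tag{8}$$
where the second equality is the chain rule and the inequality is (4).

Now stop all the clocks at a common time $S$, uniform on $[0,\sigma]$. By (7), the average information is at most $R+\sigma D/2+O(\epsilon)$. By (8) and (7), the average distortion is at most
$$\frac{\kappa\,\mathcal I(\sigma)}\sigma+O(\epsilon)\le\kappa\Big(D+\frac R\sigma\Big)+O(\epsilon).$$

Both averages depend on the clocks only through the numbers of rings $(N_1,\ldots,N_m)$ up to time $S$. Replace this vector by zero whenever its sum exceeds a large constant. This does not increase the information, and it adds at most $\epsilon$ to the distortion.

Draw the vector once per block, as part of the dither. Given its value, each user has a fixed finite test channel. Appendix A realizes these channels by source-independent quantizers, with a rate overhead that vanishes uniformly in $P$. This proves (5). ∎

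*Remark.* Under MSE, (7) and (8) also hold for the Gaussian test channels with signal-to-noise ratio $2s$, by the I-MMSE relation [19]. These are the high-dimensional counterpart of dithered quantizers. The optimal modification of [9] is thus to make the signal-to-noise ratio itself uniformly distributed.

## 4 The Lower Bound

Fix an admissible triple with $B$ finite-valued, and suppose that $a=\rho(X|A)$ and $b=\rho(X|B)$ are positive. Let $(X^k,A^k,B^k)$ consist of $k$ independent copies of it.

The *list side information* $Y_L$ consists of $A^k$ and an ordered list of $L$ vectors. The vector $X^k$ is placed at a uniformly random, undisclosed position, and the other entries are drawn independently from $P_{X^k|A^k}$. Equivalently, we draw $L$ conditionally independent entries and let $X^k$ be a uniformly chosen one.

For the output $U$ of any channel with input $X^k$, put
$$e_L(U)=\frac1k\sum_{i=1}^k\rho(X_i|U,Y_L).$$
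The following lemma, proved in Appendix C, says that every list size at which $U$ is useful adds to its rate given $B^k$.

**Lemma 2.** *For every $\epsilon\in(0,1)$ there is an integer $M\ge2$ with the following property. For every $J\ge1$ and all sufficiently large $k$, every $U$ satisfies*
$$I(X^k;U|B^k)\ge\ln M\sum_{j=1}^J\Big(1-\epsilon-\frac{e_{M^j}(U)}a\Big).\tag{9}$$

We use two kinds of sources. In the first, many groups of users see noise that need not be described. In the second, a few groups see entries of a common list, which are cheap to describe and costly to ignore. A group cannot tell which kind of source it belongs to.

*Proof of Theorem 2(b).* It suffices to show that $(\alpha-1)(\beta-1)\ge a/(2b)$.

**Parameters.** Let $F$ be the support of $X$, and let $\rho_*=\rho(P_X)\ge a$. Let $r(\cdot)$ be the rate-distortion function of $P_X$, and put $r_*=\lim_{\Delta\downarrow0}r(\Delta)$. Then $0<r_*\le\ln|F|$.

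Fix $\epsilon\in(0,1/2)$ and $J\ge1$, take $M$ from Lemma 2, and define
$$\gamma=\frac{(\beta-1+\epsilon)(1+3\epsilon)}{1-\epsilon},\qquad\lambda=\frac{\gamma b}{a}J\ln M.$$
Choose $k$ so large that (9) holds and
$$d_{\max}\sqrt{\frac{\alpha\lambda}{2\rho_*kb}}<\epsilon.\tag{10}$$
Choose $\eta\in(0,\epsilon]$ with $\eta k\ln|F|\le\epsilon\ln M$ and $\eta\lambda\le\ln M$. Finally, for a large integer $G$, put
$$R=\lambda\eta G,\qquad D=kb\eta G.$$
Asymptotic notation below refers to $G\to\infty$ and is uniform over schemes.

There are $G$ groups of $k$ users each, together with finitely many additional users described below. Users not mentioned in the definition of a source observe a constant. All the sources therefore have the same number of users. At each time, a common coin $C$ equals $1$ with probability $\eta$.

**The noise source $P_0$.** If $C=0$, all groups observe one common vector drawn from $P_X^k$. If $C=1$, we draw $B^k$, and the groups observe independent vectors drawn from $P_{X^k|B^k}$. Let $Y_0$ consist of $C$ and either the common vector or $B^k$, respectively. Its alphabet is finite and does not depend on $G$.

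Some additional users observe the binary digits of $Y_0$, written with two symbols of $F$. There are also $h=\lfloor(R-H(Y_0))/r_*\rfloor$ *payload* symbols of law $P_X$, independent of each other and of the rest. Each payload symbol is observed by $w$ additional users, where $w$ is so large that
$$h\,r\Big(\frac{\beta D+1}{wh}\Big)\ge hr_*-1.\tag{11}$$

A code designed for $P_0$ conveys $Y_0$ losslessly and one copy of each payload symbol with vanishing distortion. It estimates the groups from $Y_0$, with total distortion $G\eta kb=D$. Thus $P_0\in\mathcal P_m(R,D)$.

**The list sources $P_{j,\mathcal G}$.** For $1\le j\le J$, let $\mathcal G$ be any set of
$$G_j=\Big\lfloor\frac R{(1+2\epsilon)j\ln M}\Big\rfloor\le G$$
groups. If $C=1$, these groups observe independent vectors drawn from $P_X^k$. If $C=0$, we draw a common $Y_{M^j}$, and each of these groups observes an independently and uniformly chosen entry of its list. In addition, $v=\lfloor D/\rho_*\rfloor$ *background* users observe symbols of law $P_X$, independent of each other and of the rest.

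For large $G$, the joint entropy of the groups is at most
$$\ln2+M^jk\ln|F|+G_j\big(j\ln M+\eta k\ln|F|\big)\le O(1)+\frac{1+\epsilon}{1+2\epsilon}R\le R.$$
Conveying the groups losslessly and ignoring the background users shows that $P_{j,\mathcal G}\in\mathcal P_m(R,D)$.

**A common auxiliary variable.** Take a scheme that satisfies (1) with $\delta=1$. Consider group $g$, and write $\xi_1,\ldots,\xi_n$ for its $k$-vectors and $T^{(g)}$ for its quantizer outputs. Under $P_0$, and under every list source with $g\in\mathcal G$, the $\xi_t$ are independent with law $P_X^k$ and are independent of the coins.

Let $E_t=\xi_t$ when $C_t=0$, and let $E_t$ be an erasure otherwise. With $\tau$ uniform on $\{1,\ldots,n\}$, define
$$U_g=\big(T^{(g)},Z,\tau,(E_t)_{t\ne\tau}\big).$$
This is the output of a channel with input $X^k=\xi_\tau$, and the channel is the same under all these sources. Put
$$\bar\iota=\frac1G\sum_gI(X^k;U_g|B^k),\qquad\bar e_j=\frac1G\sum_ge_{M^j}(U_g).$$

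**The rate under $P_0$.** Let $\boldsymbol\Pi$ be the block of payload symbols. Their average distortion is at most $(\beta D+1)/(wh)$. The converse of the rate-distortion theorem and (11) give
$$I(\boldsymbol\Pi;T|Z)\ge n(hr_*-1)=n\big(R-O(1)\big).$$
The groups are independent of $\boldsymbol\Pi$, and are conditionally independent given $(\mathbf Y_0,Z)$. Hence
$$H(T|Z)\ge I(\boldsymbol\Pi;T|Z)+\sum_gH(T^{(g)}|Z,\mathbf Y_0).$$
For each group,
$$
\begin{aligned}
H(T^{(g)}|Z,\mathbf Y_0)&=\sum_tI\big(\xi_t;T^{(g)},Z,(Y_{0,s})_{s\ne t},\xi_1,\ldots,\xi_{t-1}\,\big|\,Y_{0,t}\big)\\
&\ge\sum_tI\big(\xi_t;T^{(g)},Z,(E_s)_{s\ne t}\,\big|\,Y_{0,t}\big)\\
&=n\eta\,I(X^k;U_g|B^k).
\end{aligned}
$$
The first line uses the chain rule and memorylessness. The second holds because $E_s$ is a function of $Y_{0,s}$. The third holds because $Y_{0,t}$ reveals $\xi_t$ when $C_t=0$.

Since $\mathsf R(P_0)\le\alpha R+1$, we conclude that
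$$\bar\iota\le(\alpha-1)\lambda+o(1).\tag{12}$$

**The distortion under $P_{j,\mathcal G}$.** Let $\mathcal G$ consist of the $G_j$ groups with the largest values of $e_{M^j}(U_g)$.

To bound the distortion of group $g\in\mathcal G$ at time $t$, reveal all the coins and all the variables $Y_{M^j}$ to the decoder. Given these and $Z$, the outputs of users outside the group are irrelevant. Reveal also $E_s$ for $s\ne t$. The list side information at these other times then becomes irrelevant too, because it is generated from the $E_s$ by independent randomization.

Keeping only the event $C_t=0$ and averaging over $t$, the group has distortion at least $(1-\eta)k\,e_{M^j}(U_g)$. The groups in $\mathcal G$ therefore contribute at least $(1-\epsilon)kG_j\bar e_j$.

The background symbols are independent, so their mutual informations with $(T,Z)$ sum to at most $n(\alpha R+1)$. By Pinsker's and Jensen's inequalities, they contribute at least
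$$v\rho_*-d_{\max}\sqrt{v(\alpha R+1)/2}\ \ge\ (1-\epsilon)D$$
for large $G$, where we used (10). The total distortion is at most $\beta D+1$. Thus, for large $G$,
$$\bar e_j\le\frac{(\beta-1+\epsilon)D+1}{(1-\epsilon)kG_j}\le\frac{\gamma b\,j\ln M}\lambda=\frac{aj}J.\tag{13}$$

**Conclusion.** Average (9) over the groups and insert (12) and (13):
$$(\alpha-1)\lambda+o(1)\ge\ln M\sum_{j=1}^J\Big(1-\epsilon-\frac jJ\Big)=J\ln M\Big(\frac12-\epsilon-\frac1{2J}\Big).$$
Letting $G\to\infty$ gives $(\alpha-1)\gamma b/a\ge\frac12-\epsilon-\frac1{2J}$. Now let $J\to\infty$ and $\epsilon\to0$, so that $\gamma\to\beta-1$. ∎

*Remark.* The only quantizers compared under two different sources belong to groups that have the same law under both. The lower bound therefore remains valid if each user is told its own marginal distribution.

## 5 Evaluating the Constant $\kappa$

For a metric $d$, let $\chi(d)$ be the infimum of the numbers $K$ such that every finite subset of $\mathcal X$ has a map $f$ into a Euclidean space with
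$$d(x,y)\le\|f(x)-f(y)\|^2\le K\,d(x,y).\tag{14}$$

**Theorem 4.**

*(a) If $\hat{\mathcal X}=\mathcal X$ and $d$ is a metric, then $\kappa=2\chi(d)$. Consequently,*
$$\lim_{\alpha\downarrow1}(\alpha-1)\beta^*(\alpha)=\chi(d).$$

*(b) If $d(x,\hat x)=|x-\hat x|^p$ on $[-1,1]$, then $\kappa=2$ for $0<p\le1$, $\kappa=2^{2-p}$ for $1\le p\le2$, and $\kappa=\infty$ for $p>2$.*

Hamming distortion and absolute error have $\chi=1$. The largest value of $\chi$ over $N$-point metrics is $\Theta(\log N)$. The upper bound follows from Bourgain's embedding into $\ell_1$ [20], since $\ell_1$ distances are squared Euclidean. The lower bound follows from the spectral-gap inequality for bounded-degree expanders, as in [21].

*Proof.* We use three known facts.

* The Jensen–Shannon divergence is a squared Hilbert-space distance [22].
* So is $|x-y|^p$ on the line, for $0<p\le2$ [23].
* If $B$ is the output of a binary symmetric channel with crossover probability $q$ and input $X$, then $I(U;B)\le(1-2q)^2I(U;X)$ whenever $U-X-B$ [24].

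Let $X$ be uniform on two distinct points $x,y$, and let $B$ be as in the third fact, with $0<q\le1/2$. Let $A$ equal $X$, except that it is erased with probability $4q(1-q)$. Then $I(U;A)=(1-2q)^2I(U;X)$, so the triple is admissible. Writing $\pi_{xy}$ for the law of $X$, we have in both parts of the theorem
$$\rho(X|A)=4q(1-q)\rho(\pi_{xy}),\qquad0<\rho(X|B)\le q\,d(x,y).\tag{15}$$

Suppose that $\kappa<\infty$. Take $\Phi$ from Lemma 1 for a finite set $F$, and put $\Psi(x,y)=\Phi(\pi_{xy})$. This is $c$ times the Jensen–Shannon divergence of two rows of $W$, so it is a squared Euclidean distance on $F$. Applying (2) to the output of $W$, and then (4), gives
$$\frac{\rho(\pi_{xy})}\kappa-\epsilon\le\Psi(x,y)\le\frac{q\,d(x,y)+\epsilon}{4q(1-q)}.\tag{16}$$

(a) For a metric, $\rho(\pi_{xy})=d(x,y)/2$. Rescale $\Psi$ in (16), and let $\epsilon\to0$ and then $q\to0$. This gives $\chi(d)\le\kappa/2$.

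Conversely, take an admissible triple with $B$ finite-valued, and let $\hat x(B)$ be an optimal estimator. Let $f$ satisfy (14) on the values of $X$ and $\hat x(B)$. If $X'$ is a conditionally independent copy of $X$ given $A$, then (3) gives
$$
\begin{aligned}
\rho(X|A)&\le\mathbb E\,d(X,X')\le2\,\mathbb E\operatorname{Var}(f(X)|A)\le2\,\mathbb E\operatorname{Var}(f(X)|B)\\
&\le2\,\mathbb E\|f(X)-f(\hat x(B))\|^2\le2K\rho(X|B).
\end{aligned}\tag{17}
$$
Hence $\kappa\le2\chi(d)$. The limit follows from Theorem 2.

(b) For $p\le1$, $d$ is a metric with $\chi=1$. For $p\ge1$, we have $\rho(\pi_{xy})=2^{-p}d(x,y)$, so (15) with $q\to0$ gives $\kappa\ge2^{2-p}$.

For $1\le p\le2$, we use a classical interpolation inequality. Let $X,X'$ be independent with law $\pi$, and consider the operator
$$g\mapsto\tfrac12\mathbb E[g(\cdot,X')-g(X',\cdot)]$$
from $L^p(\pi\times\pi)$ to $L^p(\pi)$. For $p=1$, its norm is at most $1$. For $p=2$, the image $u$ of $g$ has mean zero, and
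$$2\|u\|^2=\langle g,\,u(x)-u(x')\rangle\le\sqrt2\,\|g\|\,\|u\|.$$
So the norm is at most $2^{-1/2}$. The Riesz–Thorin theorem, applied to $g(x,x')=x-x'$, yields
$$\rho(\pi)\le\mathbb E|X-\mathbb EX|^p\le2^{1-p}\,\mathbb E|X-X'|^p.$$
Using this as the first step of (17), with $K=1$, gives $\kappa\le2^{2-p}$.

Finally, let $p>2$ and suppose that $\kappa<\infty$. Apply (16) with $q=1/2$ to $F=\{0,1/N,\ldots,1\}$. The triangle inequality for $\sqrt\Psi$ gives
$$2^{-p}/\kappa-\epsilon\le N^2\big(N^{-p}/2+\epsilon\big).$$
Letting $\epsilon\to0$ and then $N\to\infty$ is a contradiction. ∎

## Appendix A - Universal Realization of the Test Channels

Fix a finite test channel on $F$ for each user, and let $U^m$ denote the single-letter outputs. We simulate the channels type by type, as in the reverse Shannon theorem [25].

We use the strong functional representation lemma [26]. For finite-valued $(X,Y)$, there is a $Z$ independent of $X$ such that $Y$ is a function of $(X,Z)$ and, in bits,
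$$H(Y|Z)\le I(X;Y)+\log_2(I(X;Y)+1)+4.$$

For user $i$ and each type class in $F^n$, apply this lemma to the uniform law on the class and the $n$-fold test channel. Take the resulting dithers independent across classes and users, and let $Z_i$ collect those of user $i$. The user applies the map that belongs to the type of its block, and obtains $T_i$. For every input block, $T_i$ has exactly the law prescribed by the test channel. Symbol-by-symbol estimation therefore achieves the single-letter distortion.

A memoryless block is uniform given its type, and there are polynomially many types. Conditioning on a function of $\mathbf X_i$ does not increase $I(\mathbf X_i;T_i)$. Hence, uniformly in the source,
$$H(T_i|Z_i)\le I(\mathbf X_i;T_i)+O(\log n),$$
which is equivalent to $I(T_i;Z_i)\ge H(T_i|\mathbf X_i)-O(\log n)$. Since the $Z_i$ are independent,
$$
\begin{aligned}
H(T|Z_1,\ldots,Z_m)&\le H(T)-\sum_iI(T_i;Z_i)\\
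&\le H(T)-\sum_iH(T_i|\mathbf X_i)+O(m\log n)\\
&=nI(X^m;U^m)+O(m\log n).
\end{aligned}
$$
In Section 3, this construction is applied to each of the finitely many vectors of ring counts.

## Appendix B - Proof of Lemma 1

Work in the space of continuous functions on the simplex of laws on $F$. The functions $cI(\cdot,W)$ form a convex cone, because one may choose between two channels at random and reveal the choice. The set
$$\mathcal O=\{g:\ \rho/\kappa-\epsilon<g<\rho+\epsilon\}$$
is open, convex and nonempty.

Suppose that the two sets are disjoint. By the Hahn–Banach theorem, there is a nonzero signed measure whose integral is nonpositive on the cone and nonnegative on $\mathcal O$. Write it as $\mu-\nu$, with $\mu$ and $\nu$ nonnegative and mutually singular. Taking the infimum over $\mathcal O$ gives
$$\int(\rho/\kappa-\epsilon)\,d\mu\ge\int(\rho+\epsilon)\,d\nu.$$
Therefore,
$$\int\rho\,d\mu>\kappa\int\rho\,d\nu,\qquad\int I(\cdot,W)\,d\mu\le\int I(\cdot,W)\,d\nu\quad\text{for all }W.\tag{18}$$

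Adding the same small atom to both measures, at a law where $\rho>0$, preserves (18) and ensures that $\int\rho\,d\nu>0$. Adding atoms at the vertices of the simplex changes none of the integrals in (18). We can thus arrange that $\int\pi\,d\mu=\int\pi\,d\nu$, and then normalize both measures to have mass one.

Let $X$ have this common barycenter as its law. Let $A$ and $B$ be observations whose posteriors have laws $\mu$ and $\nu$. By (18), the triple is admissible and its ratio exceeds $\kappa$. This is a contradiction.

## Appendix C - Proof of Lemma 2

**Tensorization.** We first recall why (2) extends to $k$ copies. The variable $O=(A_1,\ldots,A_{i-1},B_{i+1},\ldots,B_k)$ is independent of $(X_i,A_i,B_i)$, and $(U,O)-X_i-(A_i,B_i)$ is a Markov chain. So
$$I(U;O,A_i)-I(U;O,B_i)=I(U,O;A_i)-I(U,O;B_i)\ge0.$$
Summing over $i$ gives $I(U;A^k)\ge I(U;B^k)$.

Put $\phi_j=I(X^k;U|Y_{M^j})$. A list of size one reveals $X^k$, and every $Y_L$ contains $A^k$. Hence
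$$\phi_0=0,\qquad\phi_J\le I(X^k;U|A^k)\le I(X^k;U|B^k).\tag{19}$$

**Few entries are close to one reconstruction.** Put $\theta=\epsilon/4$. Let $\hat\pi_\ell$ be the empirical law of $\ell$ conditionally independent draws from $P_{X|A}$. Since $\mathbb E\rho(\hat\pi_\ell)\to a$, we can fix $\ell$ with $\mathbb E\rho(\hat\pi_\ell)>a(1-\theta)$. Choose $M$ with $\ln(2\ell)\le\theta\ln M$.

Call a vector $\hat x^k$ *close* to a list entry if their per-letter distortion is at most $a(1-\theta)$. Fix $\ell$ positions of the list. The least average distortion between their entries and a single $\hat x^k$ is an average of $k$ independent copies of $\rho(\hat\pi_\ell)$.

The law of large numbers and a union bound now give the following for all large $k$. For each $L\le M^J$, with probability at least $1-\theta$, no vector is close to the entries in $\ell$ different positions.

Let $\hat X^k$ be an optimal estimator from $(U,Y_L)$. Let $\mathcal E$ be the event that the list has the preceding property and that $\hat X^k$ is close to $X^k$. Since $e_L(U)\le a$, Markov's inequality gives
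$$\Pr(\mathcal E)\ge1-\theta-\frac{e_L(U)}{a(1-\theta)}\ge1-3\theta-\frac{e_L(U)}a.\tag{20}$$

**The increments of $\phi_j$.** Take $L=M^j$ and split the list into $M$ equal sublists. Let $Q$ be the index of the sublist that contains the true position. It is uniform and independent of $Y_L$.

Given $Q$, that sublist and $A^k$ form a copy of $Y_{M^{j-1}}$, and the other entries are irrelevant. Thus $I(X^k;U|Y_L,Q)=\phi_{j-1}$. Since $U-X^k-(Y_L,Q)$ is a Markov chain, the chain rule gives
$$\phi_j-\phi_{j-1}=I(Q;U|Y_L)=\ln M-H(Q|U,Y_L).$$
On $\mathcal E$, the index $Q$ lies in a set of fewer than $\ell$ values determined by $(U,Y_L)$. Therefore,
$$H(Q|U,Y_L)\le\ln(2\ell)+(1-\Pr(\mathcal E))\ln M.$$
Together with (20), this yields
$$\phi_j-\phi_{j-1}\ge\Big(1-\epsilon-\frac{e_{M^j}(U)}a\Big)\ln M.$$
Summing over $j$ and using (19) proves (9).
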